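\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,mathrsfs}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\tp{\intercal}
\DeclareMathOperator\vect{vec}
\DeclareMathOperator\Tr{Tr}

\begin{document}

\title{Linear quadratic control with major and minor agents and
non-Gaussian noise: A short proof by orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Afshari and Mahajan on
finite-horizon linear quadratic control with one major agent and several minor
agents. The major agent drives the minor agents, and all agents see its state
exactly. A minor agent drives only itself and has a noisy measurement of its
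own state. The initial states and noises are independent, with zero mean and
finite variance, and the control weight is positive definite. The theorem says
that the unique optimal strategy applies the gains of one global and several
local Riccati equations to conditional-mean estimates, and that the same gains
applied to linear least squares estimates give the best affine strategy. The
known proof decomposes the state, the control, and the cost of an arbitrary
strategy. Here only the proposed optimum is decomposed. Its closed loop is a
sum of independent regulator loops, one for each agent's noise, and each loop
is orthogonal to every feasible deviation in the bilinear form defined by the
cost. No conditional independence is needed, and one argument covers both
classes of strategies.
\end{abstract}

\section{Introduction}

Measurement noise in a network of controllers is often far from Gaussian. For a
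single controller with linear dynamics and quadratic cost, this changes only
the filter. The Riccati gain applied to the minimum mean squared error (MMSE)
estimate of the state is optimal, and the same gain applied to the linear least
mean squares (LLMS) estimate is best among linear controllers.
See~\cite{Astrom,Kailath,Georgiou} for the classical theory.

With several controllers, the explicit solutions usually rest on linearity of
the strategies. Linearity can fail to be optimal even for Gaussian
noise~\cite{Witsenhausen}. It is therefore either imposed, as in the
treatments of state feedback over posets~\cite{Shah} and of two players with
partial output feedback~\cite{Swigart}, or deduced from Gaussian noise and
partial nestedness~\cite{Ho}, as in~\cite{Lamperski,LessardNayyar}.

Afshari and Mahajan~\cite{AM} solved a finite-horizon problem in which neither
route is available. A major agent, whose state is public, drives $n$ minor
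agents. These have private noisy measurements and interact with one another
only through the cost. The noises are independent, centered, and square
integrable, and are otherwise arbitrary. The findings of~\cite{AM} are as
follows.
\begin{itemize}
\item At the unique optimum, every agent applies its row of the centralized
  gain to the major agent's MMSE estimate of the whole state. Each minor agent
  adds a local gain times the difference between its own estimate of its state
  and the major agent's estimate of it.
\item The best affine strategy is obtained by using LLMS estimates in the same
  formula.
\item The estimates are generated by a linear recursion at the major agent, and
  by a Bayesian filter (when densities exist) or a least squares filter at each
  minor agent.
\end{itemize}

The only proof that we know is the one in~\cite{AM}, which develops the method
of~\cite{AMelem}. It starts from an arbitrary strategy and separates the
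control into its conditional mean given the public information and a remainder.
It then splits the state into three parts, shows that the remainders of
different agents are conditionally independent, and decomposes the cost twice.
This takes eleven lemmas for the optimal strategy and seven more for the best
affine one. The source of the difficulty is that a nonlinear action of a minor
agent mixes public and private noise, and need not be a sum of a function of
one and a function of the other.

In this paper, we avoid that difficulty by never decomposing an arbitrary
strategy. The proposed optimum \emph{is} such a sum: its closed loop consists
of $n+1$ independent regulator loops. The cost is a quadratic form, so it
suffices to show that each loop is orthogonal to the deviation produced by any
other strategy. An agent that cannot see the noise of a loop deviates
independently of that loop. For the agents that can see it, orthogonality is
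the first-order condition of an ordinary regulator. The proof needs three short
lemmas, and it is the same for general and for affine strategies.

The ingredients have precedents. Verifying a quadratic team decision rule by a
first-order condition goes back to Radner~\cite{Radner}; a person-by-person
version is used for the Gaussian two-player problem in~\cite{LessardNayyar}.
Having one regulator per noise source is the structure found
in~\cite{Shah,Lamperski} for linear state feedback. Removing the effect of the
controls from the observations is the static reduction of~\cite{Ho}, which is
also used in~\cite{AM}, and completion of squares is classical~\cite{Astrom}.
The strategy and its optimality are due to~\cite{AM}. Our contribution is the
verification argument, which uses no result from these papers.

\subsection{Notation}

We write $\vect(a,b,\dots)$ for stacked vectors, $a(1{:}t)$ for
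$\vect(a(1),\dots,a(t))$, $M_{ij}$ for a block of a matrix $M$, and $M^\dagger$
for its pseudo-inverse. Random vectors that agree almost surely are identified.
We write $a\perp b$ when $\E[ab^\tp]=0$; in that case $\E[a^\tp Mb]=0$ for
every constant matrix $M$. A random vector belongs to a space of scalar random
variables if each of its entries does. Sums over $t$ run from $1$ to $T-1$.

\section{Model and Problem formulation}

\subsection{Problem formulation}

The model is that of~\cite{AM}. The horizon is $T$, the major agent has index
$0$, the minor agents have indices in $N=\{1,\dots,n\}$, and
$N_0=N\cup\{0\}$.

\subsubsection{System dynamics}
Agent $i\in N_0$ has a state $x_i(t)$, an action $u_i(t)$, and an output
$y_i(t)$. These are real vectors that satisfy
\begin{align}
  x_i(t+1)&=A_{ii}x_i(t)+r_i(t)+w_i(t), \label{eq:dyn-i}\\
  y_i(t)&=C_{ii}x_i(t)+v_i(t), \label{eq:obs}
\end{align}
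where $r_0(t)=B_{00}u_0(t)$ and
\[
  r_i(t)=A_{i0}x_0(t)+B_{i0}u_0(t)+B_{ii}u_i(t),\quad i\in N.
\]
The major agent's state is measured exactly: $C_{00}=I$ and $v_0=0$, so
$y_0=x_0$. Stacking over $N_0$ gives
\begin{equation}\label{eq:dyn}
  x(t+1)=Ax(t)+Bu(t)+w(t),
\end{equation}
where the nonzero blocks of $A$ and $B$ lie on the diagonal and in block
column~$0$.

\begin{assumption}\label{ass:indep}
The \emph{primitive} random vectors $x_i(1)$, $w_i(t)$, $v_i(t)$, taken over
all $i$ and $t$, are independent and have zero mean. Their covariances
$\Sigma^x_i$, $\Sigma^w_i$, $\Sigma^v_i$ are finite.
\end{assumption}

We collect the primitives with index $i$ in a vector $\omega_i$, which we call
\emph{source}~$i$. The next assumption is used only to write down a Bayesian
filter.

\begin{assumption}\label{ass:density}
For $i\in N$, the vectors $x_i(1)$, $w_i(t)$, and $v_i(t)$ have densities
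$\pi_i$, $\varphi_{i,t}$, and $\nu_{i,t}$.
\end{assumption}

\subsubsection{Information structure}
At time $t$, the agents know
\begin{align*}
  I_0(t)&=\{x_0(1{:}t),\,u_0(1{:}t-1)\},\\
  I_i(t)&=I_0(t)\cup\{y_i(1{:}t),\,u_i(1{:}t-1)\},\quad i\in N.
\end{align*}

\subsubsection{Admissible control strategies}
A strategy $g$ prescribes $u_i(t)=g_{i,t}(I_i(t))$ for $i\in N_0$ and $t<T$.
The class $\mathscr G$ consists of the strategies with measurable $g_{i,t}$
whose actions are square integrable. The class $\mathscr G_A\subset\mathscr G$
consists of those with affine $g_{i,t}$.

\subsubsection{System performance and control objective}
Let $Q$, $Q_T$, and $R$ be symmetric, with $Q,Q_T$ positive semi-definite and
$R$ positive definite. By a \emph{trajectory} we mean any pair
$p=(x(1{:}T),u(1{:}T-1))$ of square integrable processes. For trajectories $p$
and $p'$, let
\begin{multline}\label{eq:form}
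  \langle p,p'\rangle=\E\Bigl[\sum_t\bigl(x(t)^\tp Qx'(t)
  +u(t)^\tp Ru'(t)\bigr)\\+x(T)^\tp Q_Tx'(T)\Bigr].
\end{multline}
The cost of a strategy $g$ that generates $p$ is $J(g)=\langle p,p\rangle$. A
measurable strategy outside $\mathscr G$ has infinite cost, so nothing is lost
by excluding it.

\begin{problem}\label{prob:general}
Minimize $J(g)$ over $g\in\mathscr G$.
\end{problem}

\begin{problem}\label{prob:affine}
Minimize $J(g)$ over $g\in\mathscr G_A$.
\end{problem}

An optimal strategy is called \emph{unique} if all optimal strategies generate
the same actions almost surely.

\subsection{Roadmap of the solution approach}

Section~\ref{sec:prelim} introduces a notation that covers both problems and
records two standard tools, static reduction and completion of squares.
Section~\ref{sec:main} computes the closed loop of the proposed strategy,
checks that it is orthogonal to every deviation, and then derives the filters.

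\section{Preliminary results}\label{sec:prelim}

\subsection{Orthogonal projection}

Fix one of the two problems; ``admissible'' refers to that problem from now on.
For a square integrable random vector $Y$, let $H(Y)$ be the space of
\begin{itemize}
\item square integrable measurable functions of $Y$, in
  Problem~\ref{prob:general};
\item affine functions of $Y$, in Problem~\ref{prob:affine}.
\end{itemize}
In both cases $H(Y)$ is a closed subspace of $L^2$ that contains the constants,
$Y'\in H(Y)$ implies $H(Y')\subseteq H(Y)$, and admissible actions satisfy
$u_i(t)\in H(I_i(t))$. Let $\Pi[a\mid Y]$ be the entrywise orthogonal
projection of $a$ on $H(Y)$. It is the MMSE estimate in
Problem~\ref{prob:general} and the LLMS estimate in Problem~\ref{prob:affine}.
Set
\[
  \hat x(t|c)=\Pi[x(t)\mid I_0(t)],\qquad
  \hat x_i(t|i)=\Pi[x_i(t)\mid I_i(t)].
\]

We use two elementary facts about square integrable vectors.
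\begin{enumerate}
\item[(O1)] If $a$ has zero mean and is independent of $b$, then $a\perp b$ and
  $\Pi[a\mid b]=0$.
\item[(O2)] If $Z$ is independent of $(a,Y)$, then
  $\Pi[a\mid Y,Z]=\Pi[a\mid Y]$.
\end{enumerate}
In Problem~\ref{prob:general} these are standard properties of conditional
expectation. In Problem~\ref{prob:affine}, (O1) is immediate, and (O2) follows
by applying (O1) to $a-\Pi[a\mid Y]$ and $Z$.

\subsection{Static reduction}

For $i\in N_0$, run subsystem $i$ with no input from any agent:
$\xi_i(1)=x_i(1)$ and
\[
  \xi_i(t+1)=A_{ii}\xi_i(t)+w_i(t),\qquad
  \eta_i(t)=C_{ii}\xi_i(t)+v_i(t).
\]
Define
\begin{gather*}
  H_i(t)=H(\eta_0(1{:}t),\eta_i(1{:}t)),\\
  \hat\xi_i(t)=\Pi[\xi_i(t)\mid\eta_i(1{:}t)],\qquad
  e_i(t)=\xi_i(t)-\hat\xi_i(t),
\end{gather*}
and let $P_i(t)$ be the covariance of $e_i(t)$. None of these objects depends
on the strategy. The error $e_i(t)$ has zero mean and is a function of
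$\omega_i$. The elements of $H_i(t)$ are functions of $(\omega_0,\omega_i)$.
Neither $e_i(t)$ nor the elements of $H_i(t)$ involve $w(s)$ for $s\ge t$.

The effect of the inputs is $d_i(t)=x_i(t)-\xi_i(t)$. It satisfies
\begin{equation}\label{eq:d}
  d_i(1)=0,\qquad d_i(t+1)=A_{ii}d_i(t)+r_i(t),
\end{equation}
and $y_i(t)=\eta_i(t)+C_{ii}d_i(t)$.

\begin{lemma}\label{lem:static}
Under any admissible strategy, $H(I_i(t))=H_i(t)$ and
$d_i(t),u_i(t)\in H_i(t)$ for all $i\in N_0$. For $i\in N$,
\begin{equation}\label{eq:error}
  \hat x_i(t|i)=d_i(t)+\hat\xi_i(t)=x_i(t)-e_i(t).
\end{equation}
In particular, $e_i(t)\perp H_i(t)$.
\end{lemma}

The proof is a direct induction, given in Appendix~\ref{app:static}.

\subsection{Completion of squares}

Starting from $S^c(T)=Q_T$, define backward in time
\begin{align*}
  \Delta^c(t)&=R+B^\tp S^c(t+1)B,\\
  L^c(t)&=\Delta^c(t)^{-1}B^\tp S^c(t+1)A,\\
  S^c(t)&=Q+A^\tp S^c(t+1)A-L^c(t)^\tp\Delta^c(t)L^c(t).
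\end{align*}
The inverse exists because $S^c(t)$ remains positive semi-definite: it equals
$Q+L^\tp RL+(A-BL)^\tp S^c(t+1)(A-BL)$ with $L=L^c(t)$. For $i\in N$, define
$\Delta^\ell_i$, $L^\ell_i$, $S^\ell_i$ by the same recursion, and
$\langle\cdot,\cdot\rangle_i$ by~\eqref{eq:form}, using the \emph{local data}
$(A_{ii},B_{ii},Q_{ii},R_{ii},[Q_T]_{ii})$.

The \emph{forcing} of a trajectory $p=(x,u)$ is
$q(t)=x(t+1)-Ax(t)-Bu(t)$.

\begin{lemma}\label{lem:squares}
Let $p$ and $p'$ be trajectories with forcings $q$ and $q'$. Suppose that
$q(t)\perp(x'(t),u'(t))$ and $q'(t)\perp(x(t),u(t))$ for all $t<T$. Then
\begin{align}
  \langle p,p'\rangle={}&\E[x(1)^\tp S^c(1)x'(1)]\notag\\
  &+\sum_t\E[q(t)^\tp S^c(t+1)q'(t)]\notag\\
  &+\sum_t\E\bigl[\bigl((u+L^cx)^\tp\Delta^c(u'+L^cx')\bigr)(t)\bigr].
  \label{eq:squares}
\end{align}
The same statement holds for $\langle\cdot,\cdot\rangle_i$, with the local data
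used throughout.
\end{lemma}

\begin{IEEEproof}
Omit the argument $t$ and write $S_+=S^c(t+1)$. Since
$\Delta^cL^c=B^\tp S_+A$, expansion of both sides gives
\begin{multline*}
  x^\tp Qx'+u^\tp Ru'+(Ax+Bu)^\tp S_+(Ax'+Bu')\\
  =x^\tp S^cx'+(u+L^cx)^\tp\Delta^c(u'+L^cx').
\end{multline*}
By hypothesis, the last term on the left has the same mean as
$x(t+1)^\tp S_+x'(t+1)-q^\tp S_+q'$. Take expectations and sum over $t$; the
terms $\E[x^\tp S^cx']$ telescope. No structure of $A$ or $B$ was used, so the
local version follows as well.
\end{IEEEproof}

\section{Main results for Problems~\ref{prob:general} and~\ref{prob:affine}}
\label{sec:main}

\subsection{The proposed strategy and its closed loop}

Let $L^c_i(t)$ be block row $i$ of $L^c(t)$. Let $g^*$ be the strategy
\begin{subequations}\label{eq:gstar}
\begin{align}
  u_0(t)&=-L^c_0(t)\hat x(t|c),\\
  u_i(t)&=-L^c_i(t)\hat x(t|c)
  -L^\ell_i(t)\bigl(\hat x_i(t|i)-\hat x_i(t|c)\bigr),
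\end{align}
\end{subequations}
where $i\in N$. This definition proceeds forward in time. Once the control laws
before $t$ are fixed, the estimates at time $t$ are determined, and the right
side for agent $i$ belongs to $H(I_i(t))$. Thus $g^*$ is admissible.

We now build one regulator loop from each source. Source~$0$ drives the
\emph{common loop} $p^c=(x^c,u^c)$:
\begin{equation}\label{eq:common}
\begin{aligned}
  x^c(1)&=\vect(x_0(1),0,\dots,0),\\
  u^c(t)&=-L^c(t)x^c(t),\\
  x^c(t+1)&=Ax^c(t)+Bu^c(t)+\vect(w_0(t),0,\dots,0).
\end{aligned}
\end{equation}
Source $i\in N$ drives the \emph{local loop} $p^\ell_i=(x^\ell_i,u^\ell_i)$:
\begin{equation}\label{eq:local}
\begin{aligned}
  x^\ell_i(1)&=x_i(1),\\
  u^\ell_i(t)&=-L^\ell_i(t)\bigl(x^\ell_i(t)-e_i(t)\bigr),\\
  x^\ell_i(t+1)&=A_{ii}x^\ell_i(t)+B_{ii}u^\ell_i(t)+w_i(t).
\end{aligned}
\end{equation}
Each loop has zero mean and is a function of its own source alone. Its value at
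time $t$ does not involve $w(t)$. Put
$x^\ell=\vect(0,x^\ell_1,\dots,x^\ell_n)$ and
$u^\ell=\vect(0,u^\ell_1,\dots,u^\ell_n)$.

\begin{lemma}\label{lem:loop}
The trajectory generated by $g^*$ is $p^*=(x^c+x^\ell,\,u^c+u^\ell)$. Under
$g^*$, we have $\hat x(t|c)=x^c(t)$.
\end{lemma}

\begin{IEEEproof}
Suppose that $x(t)=x^c(t)+x^\ell(t)$, as is true for $t=1$. We have
$x^c(t)\in H_0(t)$, because $x_0(1)=\eta_0(1)$ and
$w_0(s)=\eta_0(s+1)-A_{00}\eta_0(s)$. The projection of $x^\ell(t)$ on $H_0(t)$
is zero by (O1). Hence $\hat x(t|c)=x^c(t)$ by Lemma~\ref{lem:static},
and~\eqref{eq:error} gives
\[
  \hat x_i(t|i)-\hat x_i(t|c)=x^\ell_i(t)-e_i(t).
\]
So~\eqref{eq:gstar} reads $u(t)=u^c(t)+u^\ell(t)$. Block column $i\in N$ of $A$
and of $B$ vanishes off the diagonal. Therefore adding~\eqref{eq:common} to the
stacked equations~\eqref{eq:local} reproduces~\eqref{eq:dyn}, and
$x(t+1)=x^c(t+1)+x^\ell(t+1)$.
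\end{IEEEproof}

\subsection{Optimality}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:indep} hold. With MMSE estimates, \eqref{eq:gstar} is
the unique optimal strategy for Problem~\ref{prob:general}. With LLMS
estimates, it is the unique optimal strategy for Problem~\ref{prob:affine}. In
either problem, an admissible strategy $g$ with trajectory $p$ satisfies
\begin{equation}\label{eq:pythagoras}
  J(g)=J(g^*)+\langle p-p^*,\,p-p^*\rangle.
\end{equation}
With $S_0=[S^c]_{00}$ and $S_i=S^\ell_i$ for $i\in N$, the optimal cost is
\begin{align}
  J(g^*)={}&\sum_{i\in N_0}\Tr\Bigl(S_i(1)\Sigma^x_i
    +\sum_tS_i(t+1)\Sigma^w_i\Bigr)\notag\\
  &+\sum_{i\in N}\sum_t
    \Tr\bigl(L^\ell_i(t)^\tp\Delta^\ell_i(t)L^\ell_i(t)P_i(t)\bigr).
  \label{eq:value}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\delta=(\delta x,\delta u)=p-p^*$ and $\delta_i=(\delta x_i,\delta u_i)$.
The two trajectories share their primitives, so
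\begin{equation}\label{eq:delta}
  \delta x(1)=0,\qquad \delta x(t+1)=A\,\delta x(t)+B\,\delta u(t).
\end{equation}
Since $\xi_i$ cancels in $\delta x_i$, Lemma~\ref{lem:static} gives
\begin{equation}\label{eq:delta-H}
  \delta x_i(t),\ \delta u_i(t)\in H_i(t),\qquad i\in N_0.
\end{equation}
Thus $\delta_i$ is a function of $(\omega_0,\omega_i)$, and
$w(t)\perp(\delta x(t),\delta u(t))$ by (O1).

We show that $\langle p^*,\delta\rangle=0$. For $i\in N$ and
$j\in N_0\setminus\{i\}$, (O1) gives $p^\ell_i\perp\delta_j$. Hence, by
Lemma~\ref{lem:loop},
\[
  \langle p^*,\delta\rangle
  =\langle p^c,\delta\rangle+\sum_{i\in N}\langle p^\ell_i,\delta_i\rangle_i.
\]

\emph{The common loop.} The forcing of $p^c$ is $\vect(w_0(t),0,\dots,0)$ and
that of $\delta$ is zero, so Lemma~\ref{lem:squares} applies. Every term
of~\eqref{eq:squares} has a zero factor: $\delta x(1)$, the forcing of
$\delta$, or $u^c+L^cx^c$. So $\langle p^c,\delta\rangle=0$.

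\emph{The local loops.} For the local data, the forcing of $p^\ell_i$ is
$w_i(t)$, and the forcing of $\delta_i$ is
$A_{i0}\,\delta x_0(t)+B_{i0}\,\delta u_0(t)$. The latter is a function of
$\omega_0$, so it is orthogonal to both $p^\ell_i$ and $w_i(t)$. Thus
Lemma~\ref{lem:squares} applies, and only the last line of~\eqref{eq:squares}
remains. Since $u^\ell_i+L^\ell_ix^\ell_i=L^\ell_ie_i$,
\[
  \langle p^\ell_i,\delta_i\rangle_i
  =\sum_t\E\bigl[\bigl((L^\ell_ie_i)^\tp\Delta^\ell_i
   (\delta u_i+L^\ell_i\,\delta x_i)\bigr)(t)\bigr].
\]
This is zero by~\eqref{eq:delta-H}, because $e_i(t)\perp H_i(t)$.

Expanding $J(g)=\langle p^*+\delta,p^*+\delta\rangle$ now
gives~\eqref{eq:pythagoras}. As
$\langle\delta,\delta\rangle\ge\sum_t\E[\delta u(t)^\tp R\,\delta u(t)]$ and
$R$ is positive definite, $g^*$ is optimal and unique.

Finally, distinct loops are orthogonal by (O1), so
$J(g^*)=\langle p^c,p^c\rangle+\sum_{i\in N}\langle p^\ell_i,p^\ell_i\rangle_i$.
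Lemma~\ref{lem:squares}, applied to each loop paired with itself,
gives~\eqref{eq:value}.
\end{IEEEproof}

\subsection{Implementation of the optimal control strategy}

The gains are computed offline. Minor agent $i$ computes $d_i(t)$ from its data
by~\eqref{eq:d}, and then has access to $\eta_i(t)=y_i(t)-C_{ii}d_i(t)$. The
estimates in~\eqref{eq:gstar} are obtained as follows.

\begin{theorem}\label{thm:filters}
Let Assumption~\ref{ass:indep} hold, and let $i\in N$.
\begin{enumerate}
\item In both problems, under $g^*$, we have
  $\hat x(1|c)=\vect(x_0(1),0,\dots,0)$ and
  \begin{multline*}
    \hat x(t+1|c)=(A-BL^c(t))\hat x(t|c)\\+\vect(w_0(t),0,\dots,0),
  \end{multline*}
  where $w_0(t)=x_0(t+1)-A_{00}x_0(t)-B_{00}u_0(t)$.

\item In Problem~\ref{prob:general}, under Assumption~\ref{ass:density} and any
  admissible strategy,
  \[
    \hat x_i(t|i)=d_i(t)+\int a\,f_{i,t}(a)\,da.
  \]
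  Here $f_{i,t}$ is the probability density given by $\bar f_{i,1}=\pi_i$ and
  \begin{equation}\label{eq:bayes}
  \begin{aligned}
    f_{i,t}(a)&\propto\nu_{i,t}(\eta_i(t)-C_{ii}a)\,\bar f_{i,t}(a),\\
    \bar f_{i,t+1}(a)&=\int\varphi_{i,t}(a-A_{ii}a')f_{i,t}(a')\,da'.
  \end{aligned}
  \end{equation}

\item In Problem~\ref{prob:affine}, under any admissible strategy,
  \begin{align*}
    \hat x_i(t|i)&=m_i(t)+K_i(t)\bigl(y_i(t)-C_{ii}m_i(t)\bigr),\\
    m_i(t+1)&=A_{ii}\hat x_i(t|i)+r_i(t),
  \end{align*}
  where $m_i(1)=0$, $M_i(1)=\Sigma^x_i$, and
  \begin{align*}
    K_i(t)&=M_i(t)C_{ii}^\tp
      \bigl(C_{ii}M_i(t)C_{ii}^\tp+\Sigma^v_i\bigr)^\dagger,\\
    P_i(t)&=M_i(t)-K_i(t)C_{ii}M_i(t),\\
    M_i(t+1)&=A_{ii}P_i(t)A_{ii}^\tp+\Sigma^w_i.
  \end{align*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 is~\eqref{eq:common} combined with Lemma~\ref{lem:loop}.
By~\eqref{eq:error}, the other two parts concern only the estimate $\hat\xi_i$
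in the uncontrolled system $(\xi_i,\eta_i)$, for which they are the textbook
filters. We recall the derivations, dropping the index $i$ and the block
subscripts.

For part 2, the density of $(\xi(1{:}t),\eta(1{:}t))$ at
$(a_1,\dots,a_t,h_1,\dots,h_t)$ is
\[
  \pi(a_1)\prod_{s<t}\varphi_s(a_{s+1}-Aa_s)\prod_{s\le t}\nu_s(h_s-Ca_s).
\]
Set $h_s=\eta(s)$, integrate out $a_1,\dots,a_{t-1}$ in that order, and
normalize. This shows that~\eqref{eq:bayes} yields the conditional density of
$\xi(t)$ given $\eta(1{:}t)$, whose mean is $\hat\xi(t)$.

For part 3, let $\mu(t)=\Pi[\xi(t)\mid\eta(1{:}t-1)]$. Then $\mu(1)=0$, and
$\mu(t+1)=A\hat\xi(t)$ by (O1). So $\xi(t+1)-\mu(t+1)=Ae(t)+w(t)$, and $M(t)$
is the covariance of $\xi(t)-\mu(t)$. The innovation
\[
  \eta(t)-C\mu(t)=C(\xi(t)-\mu(t))+v(t)
\]
is orthogonal to $H(\eta(1{:}t-1))$. Its covariance is $CM(t)C^\tp+\Sigma^v$,
and the covariance of $\xi(t)$ with it is $M(t)C^\tp$. Projecting on it gives
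$\hat\xi(t)=\mu(t)+K(t)(\eta(t)-C\mu(t))$ and the stated $P(t)$. Now put
$m=\mu+d$, and use~\eqref{eq:d}, \eqref{eq:error}, and $y=\eta+Cd$.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:filters} together give
\cite[Theorems~2 and~4]{AM}; Theorems~1 and~3 there express the same strategies
through $u^c$ and $u^\ell_i$. The Bayesian filter of~\cite{AM}
is~\eqref{eq:bayes} in shifted coordinates (see Appendix~\ref{app:shift}). Our
statements correct three details of the revised arXiv version. First, the
leading block of $\hat x(1|c)$ is $x_0(1)$. Second, the least squares filter is
started there with $K_i(1)=0$, which discards the available measurement
$y_i(1)$; for $t>1$ the update rules agree. Third, the optimal cost displayed
there omits the control-free term that the authors call $J^s$, and would be
zero whenever $B=0$.
\end{remark}

\begin{remark}
For Problem~\ref{prob:affine}, it is enough that the primitives be pairwise
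uncorrelated, with zero mean and finite variance. All signals are then affine
in the primitives. Independence was used only through (O1) and (O2), applied to
functions of disjoint sets of primitives, and for affine functions these two
facts need only zero correlation.
\end{remark}

\section{Discussion and Conclusion}

The proof compares the strategy~\eqref{eq:gstar} with a competitor about which
it uses only~\eqref{eq:delta} and~\eqref{eq:delta-H}. Those two relations do
not depend on whether the competitor is linear, or on how it combines public
and private data. This is why the competitor need not be decomposed, and why
Problems~\ref{prob:general} and~\ref{prob:affine} can be treated together.

The argument also explains the form of the solution.
\begin{itemize}
\item Every agent observes source $0$ exactly, so the response to it is that of
  the centralized regulator.
\item Source $i\in N$ reaches only agent $i$. The off-diagonal blocks of the
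  cost pair the response to it with independent signals, so only the local
  Riccati equation matters.
\item The shape of the noise distributions enters the optimal
  cost~\eqref{eq:value} only through the covariances $P_i(t)$. The loss from
  restricting to affine strategies is therefore exactly the second line
  of~\eqref{eq:value}, with $P_i(t)$ replaced by the LLMS error covariance
  minus the MMSE error covariance.
\end{itemize}

Exact observation of the major agent's state is used in Lemma~\ref{lem:loop},
where it makes the common loop known to all agents. When that observation is
noisy, the estimation and control gains are in general coupled even for two
agents with Gaussian noise~\cite{LessardNayyar}, and we make no claim about
that case.

\appendices

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

By~\eqref{eq:d}, $d_j(s)$ is a linear function of $I_i(t)$ for $j\in\{0,i\}$
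and $s\le t$. Hence so is $\eta_j(s)=y_j(s)-C_{jj}d_j(s)$, and
$H_i(t)\subseteq H(I_i(t))$.

For the converse, we show by induction that $I_i(t)\in H_i(t)$. This holds at
$t=1$, where $y_j(1)=\eta_j(1)$. If it holds at $t$, then admissibility gives
$u_j(t)\in H_i(t)$ for $j\in\{0,i\}$. Then $d_j(t+1)\in H_i(t)$
by~\eqref{eq:d}, and so
\[
  y_j(t+1)=\eta_j(t+1)+C_{jj}d_j(t+1)\in H_i(t+1).
\]
These actions and outputs are all the new entries of $I_i(t+1)$. Thus
$H(I_i(t))=H_i(t)$, and this space contains $d_i(t)$ and $u_i(t)$.

Finally, for $i\in N$, project $x_i(t)=d_i(t)+\xi_i(t)$ on $H_i(t)$. The first
term is unchanged. The second becomes $\hat\xi_i(t)$ by (O2), since $\eta_0$ is
independent of $(\xi_i,\eta_i)$. This proves~\eqref{eq:error}.

\section{The Bayesian filter in the coordinates of~\cite{AM}}\label{app:shift}

The filter of~\cite{AM} tracks the state $x^s$ and the outputs $y^s_i$ of the
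whole system run with $u=0$. In our notation, $x^s_0=\xi_0$,
$x^s_i=\xi_i+b_i$, and $y^s_i=\eta_i+C_{ii}b_i$, where
\[
  b_i(1)=0,\qquad b_i(t+1)=A_{ii}b_i(t)+A_{i0}\xi_0(t).
\]
The shift $b_i(t)$ lies in $H_0(t)$, and $\eta_0$ is independent of
$(\xi_i,\eta_i)$. So the conditional density of $x^s_i(t)$ given $I_i(t)$ is
$f^s_{i,t}(a)=f_{i,t}(a-b_i(t))$, and
\[
  \hat x_i(t|i)=\bigl(x_i(t)-x^s_i(t)\bigr)+\int a\,f^s_{i,t}(a)\,da.
\]
Substitution in~\eqref{eq:bayes} gives
\begin{multline*}
  f^s_{i,t+1}(a)\propto\nu_{i,t+1}\bigl(y^s_i(t+1)-C_{ii}a\bigr)\\
  \times\int\varphi_{i,t}\bigl(a-A_{ii}a'-A_{i0}x^s_0(t)\bigr)
  f^s_{i,t}(a')\,da'.
\end{multline*}
This is the update in~\cite[Theorem~2]{AM}. The additional factor there, the
density of the major agent's noise, depends on neither $a$ nor $a'$ and cancels
on normalization.

\begin{thebibliography}{99}

\bibitem{Astrom}
K.~J. {\AA}str{\"o}m, \emph{Introduction to Stochastic Control Theory}.
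Academic Press, 1970.

\bibitem{Kailath}
T.~Kailath, A.~H. Sayed, and B.~Hassibi, \emph{Linear Estimation}.
Prentice Hall, 2000.

\bibitem{Georgiou}
T.~T. Georgiou and A.~Lindquist, ``The separation principle in stochastic
control, redux,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013,
arXiv:1103.3005.

\bibitem{Witsenhausen}
H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,''
\emph{SIAM J. Control}, vol.~6, pp.~131--147, 1968.

\bibitem{Shah}
P.~Shah and P.~A. Parrilo, ``$\mathcal H_2$-optimal decentralized control over
posets: A state-space solution for state-feedback,'' \emph{IEEE Trans. Autom.
Control}, vol.~58, 2013, arXiv:1111.1498.

\bibitem{Swigart}
J.~Swigart and S.~Lall, ``Optimal controller synthesis for a decentralized
two-player system with partial output feedback,'' in \emph{Proc. American
Control Conf.}, 2011.

\bibitem{Ho}
Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in
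optimal control problems---Part~I,'' \emph{IEEE Trans. Autom. Control},
vol.~17, pp.~15--22, 1972.

\bibitem{Lamperski}
A.~Lamperski and L.~Lessard, ``Optimal decentralized state-feedback control
with sparsity and delays,'' \emph{Automatica}, vol.~58, 2015, arXiv:1306.0036.

\bibitem{LessardNayyar}
L.~Lessard and A.~Nayyar, ``Structural results and explicit solution for
two-player LQG systems on a finite time horizon,'' in \emph{Proc. IEEE Conf.
Decision and Control}, 2013, arXiv:1303.3256.

\bibitem{AM}
M.~Afshari and A.~Mahajan, ``Decentralized linear quadratic systems with major
and minor agents and non-Gaussian noise,'' \emph{IEEE Trans. Autom. Control},
vol.~68, pp.~4666--4681, 2023. Numbering refers to the revised version of
arXiv:2004.11856.

\bibitem{AMelem}
M.~Afshari and A.~Mahajan, ``Optimal local and remote controllers with
unreliable uplink channels: An elementary proof,'' \emph{IEEE Trans. Autom.
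Control}, vol.~65, 2020, arXiv:1911.01473.

\bibitem{Radner}
R.~Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol.~33,
pp.~857--881, 1962.

\end{thebibliography}

\end{document}
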